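\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{How Much Open Traffic Hides a User at Capacity? Lower Central Series Bounds for a Class of Multiple Access Wiretap Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a multiple access wiretap (MAC-WT) channel, the open message of one user can conceal the entire message of another. This paper asks how much open traffic is needed when the concealed user transmits at the capacity of its link. We assume that the legitimate receiver hears two users over separate discrete memoryless links, the first with full row rank and a capacity-achieving input of full support. The eavesdropper sees the second input through a permutation selected by the first, and these permutations generate a transitive group $G$, as in any Latin square. For arbitrary codes and at every noise level, we bound the required rate from below by the lower central series of $G$. When some output of the first link is reachable from every input, the rate used by random coding is necessary if and only if the eavesdropper's table has no nontrivial abelian quotient. If the second link has such an output, has distinct rows and also runs at capacity, concealment is impossible unless $G$ is nilpotent. On erasure links, the ratio of the non-erasure probabilities must then be at least the nilpotency class. For unitriangular groups and erasure links, both bounds are asymptotically tight over large fields of square order.
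\end{abstract}

\section{Introduction}

Information theoretic secrecy is paid for with randomness. In Shannon's cipher system the randomness is a key, which must be as long as the message \cite{shannon}. In the wiretap channels of \cite{wyner,ck}, it is injected by the encoder and takes up part of the transmission rate. A multiple access wiretap (MAC-WT) channel offers a third source, namely the traffic of other users.

MAC-WT channels with both confidential and open messages were considered in \cite{ty}. In \cite{xcp}, Xu, Caire and Pan found a gap in the proof of \cite{ty} and derived an achievable region for discrete memoryless (DM) channels by random coding. Reference \cite{xwc} enlarged this region and proved it for any number of users. The argument in \cite[Appendix A]{xcp} turns on a rate tuple in which user 1 has no open message, while user 2 has open rate $I(X_1,X_2;Z)$. When $I(X_1;Z)=0$, user 1 then spends nothing on secrecy, and its whole message is hidden by the open message of user 2.

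In this paper, we ask whether user 2 really needs this much rate. The MAC resolvability converse of \cite{frey} does not decide the question, since it forces the eavesdropper's output to be nearly i.i.d., which secrecy does not require. Indeed, for additive channels a linear code shared by the users can do much better than independent codebooks \cite{km,ng,hy}, and such gains extend to some non-additive channels \cite{pp}. Converse results on structure have been obtained for particular models. In \cite{hsp}, optimal codebooks for a MAC with feedback were shown to be almost closed under addition, and \cite{zamir} exhibited sum-product channels that resist structured coding. Codes that are subgroups of a power of a non-abelian group were studied in \cite{forney,sp}.

We consider separate main links and an eavesdropper who observes a Latin square of the inputs or, more generally, a table whose rows are permutations. User 1 operates at the capacity of its link, and nothing is assumed about the structure of the codes. Under the conditions of Section \ref{sec:model}, we prove a lower bound to which each term of the lower central series of the table's group contributes. Deeper terms enter as the link of user 1 becomes noisier. If the table has no nontrivial abelian quotient, the bound shows that the rate of \cite{xcp} is optimal, however small the capacity of user 1 is. The same tool shows that, when both links are suitably noisy and both run at capacity, concealment requires a nilpotent group.

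Several ingredients come from earlier work. That a good code has a nearly i.i.d.\ output is due to \cite{sv}, and we compare channels at a fixed input law in the spirit of \cite{nair}. Approximate groups are obtained from Tao's non-commutative Balog--Szemer\'edi--Gowers theorem \cite{tao}, through the iteration of symmetry sets in \cite[Sec.~2.6]{tv} and \cite{murphy}. Using commutators to shrink supports is the idea behind Ribet's lemma \cite{ribet}. The absence of abelian quotients corresponds to the ``no abelian embedding'' condition of \cite{bkm}. Our non-abelian codes use the multiplicative property of algebraic geometry codes, as does \cite{cc}.

\section{Channel Model}\label{sec:model}

We use the two-user codes of \cite{xcp}. User $k$ maps a confidential message $M_k$ of rate $R_k^{\rm s}$ and an open message $W_k$ of rate $R_k^{\rm o}$ to $X_k^n$, possibly with private randomness. The messages are independent and uniform. A tuple $(R_1^{\rm s},R_1^{\rm o},R_2^{\rm s},R_2^{\rm o})$ is in the capacity region if it is the limit of the rates of a sequence of codes whose average error probability and leakage rate $\frac1nI(M_1,M_2;Z^n)$ tend to zero. Logarithms are binary. Two assumptions are made throughout.

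\begin{itemize}
\item[(A1)] The legitimate receiver observes $Y=(Y_1,Y_2)$ through separate DM links $w_k(y_k|x_k)$ of capacities $C_k$. The rows $w_1(\cdot|x)$ are linearly independent, and the capacity-achieving input law $p$ of link 1 has full support.
\item[(A2)] $\mathcal X_2=\mathcal Z=[1:q]$ with $q\ge2$, and $Z=\pi_{X_1}(X_2)$, where each $\pi_x$ is a permutation. Relabel $\mathcal Z$ so that some $\pi_{x_0}$ is the identity. The group $G$ generated by the $\pi_x$ is transitive.
\end{itemize}

Every Latin square satisfies (A2). If $Z=X_1X_2$ is the product in a finite group, then $G$ is that group.

Call a sequence of codes \emph{admissible} if its error probability and leakage rate vanish and $R_1^{\rm s}\to C_1$. The \emph{cover rate} is
\begin{equation}
\rho=\inf\ \liminf_{n\to\infty}\frac1nH(X_2^n),
\end{equation}
where the infimum is over admissible sequences. It counts the messages and the private randomness of user 2 together. In each construction below, $X_2^n$ is uniform on a set or is a function of $W_2$. Over a noiseless second link it can therefore consist of open traffic alone.

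In the scheme of \cite{xcp}, $R_1^{\rm s}=C_1$ requires $I(X_1;Z)=0$, so $X_2$ must be uniform. The open rate and the auxiliary randomization rate $R_2^{\rm g}$ of that scheme must then satisfy
\begin{equation}\label{eq:rc}
R_2^{\rm o}+R_2^{\rm g}\ge I(X_1,X_2;Z)=\log q .
\end{equation}
A uniform $X_2^n$ hides everything, so $\rho\le\log q$.

The links enter our bounds through
\begin{equation}\label{eq:theta}
\theta_1=\inf_{p'\ne p}\frac{D(p'w_1\|pw_1)}{D(p'\|p)},\qquad
\theta_2=1-\sum_y\min_xw_2(y|x).
\end{equation}
We have $\theta_1>0$. Indeed, the numerator is at least a positive constant times $\|p'-p\|^2$ by Pinsker's inequality and linear independence, and the denominator is at most a constant times $\|p'-p\|^2$ by full support. For an erasure link, $\theta_k$ is the probability that a symbol is \emph{not} erased. A link is \emph{confusable} if some output has positive probability under every input. For link 2 this means $\theta_2<1$.

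The eavesdropper enters through the lower central series $G_1=G$, $G_{j+1}=[G_j,G]$. The group $G_j$ is generated by the iterated commutators $[g_1,\dots,g_j]=[[g_1,\dots,g_{j-1}],g_j]$ of elements of $G$. The group $G$ is nilpotent of class $c$ if $G_c\neq G_{c+1}=\{1\}$. Since $G_j$ is normal in a transitive group, its orbits on $[1:q]$ have a common size $\omega_j$, and
\[
q=\omega_1\ge\omega_2\ge\cdots\ge\omega_\infty:=\min_j\omega_j .
\]
Write $O_j(v)$ for the $G_j$-orbit of $v$. Maps on letters are applied to sequences letter by letter.

The group $G$ permutes the $G_2$-orbits through a transitive abelian group $A$. Such an action is regular, so the orbits can be identified with $A$, and $|A|=q/\omega_2$. This gives an $\omega_2$-to-one map $\beta:[1:q]\to A$ and a map $\alpha:\mathcal X_1\to A$ such that
\begin{equation}\label{eq:quot}
\beta(Z)=\alpha(X_1)+\beta(X_2).
\end{equation}
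Here $\alpha(x_0)=0$, and the values of $\alpha$ generate $A$. We call $A$ the \emph{abelian quotient} of the table. In single-letter expressions below, $X_1\sim p$.

\section{Main Results}

For $\theta>0$, define
\begin{equation}
\Lambda(\theta)=\int_0^1\log\omega_{\lceil t/\theta\rceil}\,dt
=\log\omega_\infty+\sum_{j\ge1}\min\{1,j\theta\}\log\frac{\omega_j}{\omega_{j+1}} .
\end{equation}

\begin{theorem}\label{th:lower}
Under (A1) and (A2), $\rho\ge\Lambda(\theta_1)$.
\end{theorem}
\begin{proof} See Section \ref{sec:conv}. \end{proof}

Thus the $j$-th layer of the group has to be covered at $j$ times the fraction $\theta_1$, until it is full. The part that no commutator removes has to be covered completely.

\begin{theorem}\label{th:exact}
Assume (A1) and (A2).
\begin{itemize}
\item[(a)] If $A$ is trivial, then $\rho=\log q$.
\item[(b)] If $A$ is nontrivial and link 1 is confusable, then $\rho<\log q$.
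\item[(c)] Suppose that $\alpha(X_1)$ is uniform on $A$. Then
\begin{equation}\label{eq:exact}
\rho=\log q-H(\alpha(X_1)|Y_1)
\end{equation}
in each of two cases: (i) $\omega_\infty=\omega_2$ and $A$ is elementary abelian; (ii) link 1 is an erasure link with $\theta_1<1$, and $\omega_{\lceil1/\theta_1\rceil}=\omega_2$.
\end{itemize}
\end{theorem}
\begin{proof} See Sections \ref{sec:conv} and \ref{sec:ach}. \end{proof}

The next result concerns the capacity region itself. It asks when the first user can be completely confidential while neither user gives up any rate.

\begin{theorem}\label{th:nil}
Assume (A1) and (A2), and let link 2 be confusable with distinct rows. If $(C_1,0,0,C_2)$ is in the capacity region, then $G$ is nilpotent, and its class $c$ satisfies
\begin{equation}
c\,\theta_1\le\theta_2 .
\end{equation}
\end{theorem}
\begin{proof} See Section \ref{sec:conv}. \end{proof}

The factors $j$ in Theorem \ref{th:lower} and $c$ in Theorem \ref{th:nil} cannot be improved in general.

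\begin{theorem}\label{th:ut}
Let $Z=X_1X_2$ in the group of upper unitriangular $(c+1)\times(c+1)$ matrices over $\mathbb F_Q$, which has class $c$. Let $Q$ be a square, let both links be erasure links, and put $\gamma=2/(\sqrt Q-1)$. Then
\begin{equation}
\Lambda(\theta_1)\le\rho\le\Lambda(\theta_1+\gamma),\qquad
\Lambda(\theta)=\sum_{j=1}^c(c+1-j)\min\{1,j\theta\}\log Q .
\end{equation}
Moreover, $(C_1,0,0,C_2)$ is in the capacity region whenever $\theta_2>c(\theta_1+\gamma)$.
\end{theorem}
\begin{proof} See Section \ref{sec:ach}. \end{proof}

\begin{remark}
Let $q=|\mathcal X_1|=3$, and let link 1 be any ternary symmetric channel with $C_1>0$. For the rows $\{\mathrm{id},(123),(132)\}$, Theorem \ref{th:exact} gives $\rho=C_1$. For the rows $\{\mathrm{id},(12),(23)\}$ it gives $\rho=\log3$, even when $C_1$ is arbitrarily small. For the table of $S_3$ and a uniform $p$, it gives $\rho=\log3+I(\mathrm{sgn}\,X_1;Y_1)$.

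The abelian quotient does not always determine $\rho$. Take $c=2$ and $\theta_1<1/2$ in Theorem \ref{th:ut}. Then $\rho/\log Q\to4\theta_1$ as $Q\to\infty$, whereas (\ref{eq:exact}) would give $1+2\theta_1$.
\end{remark}

\begin{remark}
Case (a) holds for almost all Latin squares as $q\to\infty$. A nontrivial $A$ maps onto $\mathbb Z_r$ for a prime $r$, and this splits the square into $r^2$ Latin squares of order $q/r$. Let $\mathsf L(q)$ be the number of Latin squares of order $q$. At most $\sum_r r^{3q}\mathsf L(q/r)^{r^2}$ of them split. Use $\mathsf L(m)=((1+o(1))m/e^2)^{m^2}$ \cite[Ch.~17]{vlw} for $r\le7$, and $\mathsf L(m)\le m^{m^2}$ for $r\ge11$. The sum is then $e^{-\Omega(q^2)}\mathsf L(q)$.
\end{remark}

\begin{remark}
The proof of Theorem \ref{th:lower} uses only that $Z^n=\pi_{X_1^n}(V)$ with $V$ independent of $X_1^n$. Suppose that the eavesdropper sees the table through a $q$-ary symmetric channel of row entropy $h$. This noise commutes with permutations, so $V$ can be taken to be a noisy copy of $X_2^n$. Since $H(X_2^n)\ge H(V)-nh$, we get $\rho\ge\Lambda(\theta_1)-h$. For trivial $A$, this is again the random coding value $I(X_1,X_2;Z)$ with uniform $X_2$.
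\end{remark}

\section{Proof of the Converse Results}\label{sec:conv}

Write $X=X_1^n$ and $V=X_2^n$. A subscript $S\subseteq[1:n]$ denotes restriction to $S$, and $D(X_S\|p)$ is the divergence of the law of $X_S$ from the i.i.d.\ law $p^S$. We need two lemmas. The first describes a user that operates at capacity.

\begin{lemma}\label{lem:good}
For an admissible sequence,
\[
I(X;Z^n)=o(n),\qquad D(Y_1^n\|pw_1)=o(n),\qquad \mathbb E_S\,D(X_S\|p)=o(n),
\]
where $S$ contains each index independently with a probability that is at most $\theta_1$. If in addition link 2 has distinct rows and $R_2^{\rm o}\to C_2$, then $H(V|Y_2^n)=o(n)$.
\end{lemma}
\begin{proof} See Appendix \ref{app:good}. \end{proof}

The second lemma is the main step. Its hypothesis involves the sets $T_s$ one at a time, but its conclusion conditions on all of them together.

\begin{lemma}\label{lem:comm}
For every $j\ge1$ and $\epsilon>0$ there is a $\delta>0$ such that the following holds for all $n$. Let $P,T_1,\dots,T_j$ be disjoint subsets of $[1:n]$, and let $T=\bigcup_sT_s$. Let $X$ and $V$ be independent, with
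\[
I(X;\pi_X(V))\le\delta n,\qquad D(X_{P\cup T_s}\|p)\le\delta n\quad(s=1,\dots,j).
\]
Then
\[
H(V_P\,|\,V_T,O_j(V_P))\ge|P|\log\omega_j-\epsilon n .
\]
\end{lemma}
\begin{proof} See Appendix \ref{app:comm}. \end{proof}

To combine the lemmas, give each index an independent uniform label in $[0,1]$. For an interval $I$, let $V_I$ be the restriction of $V$ to the indices with labels in $I$. Suppose that
\begin{equation}\label{eq:cond}
0\le t<t'\le1,\qquad t'-t+t/j\le\theta_1 .
\end{equation}
Let $P$ correspond to $(t,t']$, and let $T_1,\dots,T_j$ correspond to $j$ equal parts of $[0,t]$. Each $P\cup T_s$ is a random set of density at most $\theta_1$. By Lemma \ref{lem:good} and Markov's inequality, for every fixed $\delta$ the hypotheses of Lemma \ref{lem:comm} hold with probability tending to one. Averaging over the labels gives
\begin{equation}\label{eq:key}
\mathbb E\,H\big(V_{(t,t']}\,\big|\,V_{[0,t]},O_j(V_{(t,t']})\big)\ge n(t'-t)\log\omega_j-o(n).
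\end{equation}

\subsection{Proof of Theorem \ref{th:lower}}

Fix an integer $k>1/\theta_1$ and cut $[0,1]$ into $k$ equal intervals. The interval starting at $t=i/k$ satisfies (\ref{eq:cond}) with $j_i=\max\{1,\lceil t/(\theta_1-1/k)\rceil\}$. By the chain rule and (\ref{eq:key}),
\[
\liminf_n\frac1nH(V)\ge\frac1k\sum_{i=0}^{k-1}\log\omega_{j_i}.
\]
As $k\to\infty$, the right side tends to $\Lambda(\theta_1)$ by bounded convergence.

\subsection{Converse Part of Theorem \ref{th:exact}}

In case (a), $G_2$ is transitive, so $G=G_2G_v$, where $G_v$ is the stabilizer of a point. The commutator subgroup of a finite nilpotent group lies in its Frattini subgroup \cite[Sec.~5.2]{robinson}. Hence a subgroup that maps onto the abelianization of such a group is the whole group. Applying this to $G/G_j$ gives $G=G_jG_v$. Therefore $\omega_j=q$ for all $j$, and $\Lambda(\theta_1)=\log q$. Together with $\rho\le\log q$, this proves (a).

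In case (c)(ii), $\Lambda(\theta_1)=\theta_1\log q+(1-\theta_1)\log\omega_2=\log q-(1-\theta_1)\log|A|$. This is the right side of (\ref{eq:exact}).

In case (c)(i), $O_j$ and $\beta$ define the same partition for every $j\ge2$. Choose $j\ge2$ and $k$ with $1/j+1/k\le\theta_1$, and let $P_1,\dots,P_k$ be the index sets of the $k$ equal intervals. By symmetry, (\ref{eq:key}) with $(t,t')=(1-1/k,1)$ applies to each of them. Thus
\begin{equation}\label{eq:c1}
H(V|\beta(V))\ge\mathbb E\sum_{i=1}^kH(V_{P_i}|V_{P_i^c},\beta(V_{P_i}))\ge n\log\omega_2-o(n).
\end{equation}
By (\ref{eq:quot}) and Lemma \ref{lem:good},
\[
H(\beta(V))\ge H(\alpha(X)|Z^n)\ge H(\alpha(X))-o(n)\ge I(\alpha(X);Y_1^n)-o(n).
\]
Next,
\[
D(Y_1^n\|pw_1)=\Big[\sum_iH(Y_{1i})-H(Y_1^n)\Big]+\sum_iD(Y_{1i}\|pw_1),
\]
and both terms are nonnegative, so both are $o(n)$. The first gives $I(\alpha(X);Y_1^n)\ge\sum_iI(\alpha(X_{1i});Y_{1i})-o(n)$. The second, with $\theta_1>0$, shows that all but $o(n)$ of the $X_{1i}$ have laws within $o(1)$ of $p$. Hence $H(\beta(V))\ge nI(\alpha(X_1);Y_1)-o(n)$. Adding (\ref{eq:c1}) and using $H(\alpha(X_1))=\log(q/\omega_2)$ gives the lower bound in (\ref{eq:exact}).

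\subsection{Proof of Theorem \ref{th:nil}}

Link 2 can be simulated from an erasure link with non-erasure probability $\theta_2$. On an erasure, draw $y$ with probability proportional to $\min_xw_2(y|x)$. Otherwise draw it from the remaining part of the row. Lemma \ref{lem:good} therefore gives
\[
\mathbb E\,H(V|V_{[0,\theta_2]})\le H(V|Y_2^n)=o(n).
\]
Let $j\theta_1>\theta_2$. Since $\theta_2<1$, condition (\ref{eq:cond}) holds with $t=\theta_2$ and some $t'>t$. Then (\ref{eq:key}) forces $\omega_j=1$, that is, $G_j=\{1\}$. So $G$ is nilpotent, and $G_c\ne\{1\}$ implies $c\theta_1\le\theta_2$.

\section{Proof of the Achievability Results}\label{sec:ach}

Each construction has a small parameter $\eta>0$, which is sent to zero slowly as $n\to\infty$. We use the following observation twice. On an erasure link with input alphabet $\mathcal X$ and non-erasure probability $\theta$, draw $|\mathcal X|^{n(\theta-\eta)}$ codewords independently from a common law. Suppose that, with probability tending to one, the unerased set $S$ is such that this law has a uniform marginal on $S$. A wrong codeword then agrees with the received word with probability $|\mathcal X|^{-|S|}$. By the union bound, the code is reliable.

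\subsection{Coding over the Abelian Quotient}

\textbf{Encoding and leakage.} Let $\mathcal D$ be a subgroup of $A^n$. Suppose that $\alpha$ maps all codewords of user 1 into one coset $a+\mathcal D$, and let $X_2^n$ be uniform on $\beta^{-1}(\mathcal D)$. By (\ref{eq:quot}), $Z^n$ is uniform on $\beta^{-1}(a+\mathcal D)$ whichever codeword is sent. The leakage is zero, and
\begin{equation}\label{eq:index}
H(X_2^n)=n\log q-\log[A^n:\mathcal D].
\end{equation}
It remains to place a capacity-achieving code over a coset of large index.

\textbf{Codebook for a general link.} Let $r$ be a prime dividing $|A|$, and let $\bar\alpha$ be $\alpha$ followed by the projection onto the vector space $A/rA$. Let $X$ be uniform on a type class whose type tends to $p$. Apply to $\bar\alpha(X)$ a random $\mathbb F_r$-linear map of rate $H(\bar\alpha(X_1)|Y_1)+\eta$. Apply to $X$ a random binning of rate $H(X_1|\bar\alpha(X_1),Y_1)+\eta$.

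Under either map, two distinct arguments collide with probability equal to the inverse size of the range. As in Slepian--Wolf coding \cite[Ch.~10]{egk}, joint typicality decoding recovers first $\bar\alpha(X)$ and then $X$ from $Y_1^n$ and the two indices, with vanishing error probability. Fix maps with this property. Adding linear checks if necessary, we may assume that the linear map takes between $2^{nH(\bar\alpha(X_1)|Y_1)}$ and $2^{n(H(\bar\alpha(X_1)|Y_1)+\eta)+O(1)}$ values.

The indices split the type class into at most $2^{n(H(X_1|Y_1)+2\eta)+O(1)}$ cells. With probability tending to one, the cell of $X$ has at least $2^{n(C_1-3\eta)}$ elements. Since $X$ is uniform on its cell, some cell of this size is a reliable code. Let $\mathcal D$ be the preimage in $A^n$ of the kernel of the linear map. Then (\ref{eq:index}) gives
\begin{equation}
\rho\le\log q-H(\bar\alpha(X_1)|Y_1).
\end{equation}
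The map $\bar\alpha$ is not constant, so the last entropy is positive for a confusable link. This proves Theorem \ref{th:exact}(b). If $A$ is elementary abelian, then $\bar\alpha=\alpha$, which completes (c)(i).

\textbf{Codebook for an erasure link.} Here $p$ is uniform. Put $k=\lceil n(\theta_1+\eta)\rceil$, draw an $n\times k$ matrix $B$ uniformly over the integers modulo $|A|$, and let $\mathcal D=BA^k$. With probability tending to one, the rows of $B$ in the unerased set $S$ are linearly independent modulo every prime dividing $|A|$. In that case $\mathcal D$ projects onto $A^S$. Since $\alpha(X_1)$ is uniform, the uniform law on $\alpha^{-1}(\mathcal D)$ then has a uniform marginal on $S$. Drawing the codewords of user 1 from this law gives a reliable code. By (\ref{eq:index}), $\rho\le\log q-(1-\theta_1)\log|A|$, which completes (c)(ii).

\subsection{Proof of Theorem \ref{th:ut}}

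Here $G_j$ consists of the matrices whose first $j-1$ superdiagonals vanish. So $\omega_j/\omega_{j+1}=Q^{c+1-j}$ for $j\le c$, which gives the stated $\Lambda$. The lower bound is Theorem \ref{th:lower}.

\textbf{Codebook generation.} For square $Q$, there are curves over $\mathbb F_Q$ with $n+1\to\infty$ rational points and genus $\mathsf g$ such that $\mathsf g/n\to1/(\sqrt Q-1)$ \cite{gs}. Let $\mathcal L(d)$ be the space of functions whose only pole is at the last point and has order at most $d$. Evaluate functions at the other $n$ points. We use four standard facts:
\begin{itemize}
\item $\mathcal L(d)\mathcal L(d')\subseteq\mathcal L(d+d')$;
\item $\dim\mathcal L(d)\le d+1$;
\item a nonzero element of $\mathcal L(d)$ has at most $d$ zeros;
\item evaluation of $\mathcal L(d)$ at any $d-2\mathsf g$ or fewer points is onto, by the Riemann--Roch theorem.
\end{itemize}

Put $d=\lceil n(\theta_1+\eta)\rceil+2\mathsf g$, so that $d/n\to\theta_1+\eta+\gamma$. Consider the unitriangular matrices whose entries on the $j$-th superdiagonal lie in $\mathcal L(jd)$. They are closed under multiplication, so their evaluations form a subgroup $\mathcal G$ of $G^n$. It projects onto $G^S$ if $|S|\le n(\theta_1+\eta)$, and its projection on $S$ is injective if $|S|>cd$. Also,
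\[
\log|\mathcal G|\le\sum_{j=1}^c(c+1-j)\min\{n,jd+1\}\log Q .
\]

User 1 draws its codewords uniformly from $\mathcal G$. This gives a reliable code of rate $(\theta_1-\eta)\log q$. If $X_2^n$ is uniform on $\mathcal G$, then so is $Z^n$, for every codeword of user 1. Hence $\rho\le\Lambda(\theta_1+\gamma)$.

\textbf{Encoding at capacity.} Now let $\theta_2>c(\theta_1+\gamma)$, and take $\eta$ so small that $cd<n(\theta_2-2\eta)$ for large $n$. Draw $\lfloor q^{n(\theta_2-\eta)}/|\mathcal G|\rfloor$ independent uniform elements $u_i$ of $G^n$. The open message of user 2 is a pair $(g,i)$ with $g\in\mathcal G$, and it is sent as $gu_i$. Its rate tends to $(\theta_2-\eta)\log q$.

\textbf{Error probability and leakage.} With probability tending to one, the unerased set $S$ of link 2 has $|S|\ge n(\theta_2-\eta/2)$. Two codewords with the same $i$ then differ on $S$. Two codewords with different $i$ agree on $S$ with probability $q^{-|S|}$. The union bound shows that the code is reliable. The eavesdropper sees $(xg)u_i$, and for every $x\in\mathcal G$ the element $xg$ is uniform on $\mathcal G$ and independent of $i$. The leakage is zero, and Theorem \ref{th:ut} follows.

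\section{Conclusions}

We studied the rate at which one user must transmit to hide a user operating at capacity, for separate main links and a permutation eavesdropper satisfying (A1) and (A2). For a confusable first link, the random coding requirement (\ref{eq:rc}) is necessary exactly when the abelian quotient is trivial. In general the rate is bounded below through the lower central series. If the second link is confusable with distinct rows, full rate for both users requires nilpotency. The two quantitative bounds are asymptotically tight for unitriangular groups on erasure links. For a fixed non-abelian nilpotent group and $\theta_1<1/2$, the exact cover rate remains undetermined, as does the trade-off when user 1 operates below capacity.

\appendices

\section{Proof of Lemma \ref{lem:good}}\label{app:good}

The output $Y_2^n$ is independent of $(M_1,X,Y_1^n)$. Fano's inequality therefore gives $I(M_1;Y_1^n)\ge nC_1-o(n)$. Since $p$ has full support, $D(w_1(\cdot|x)\|pw_1)=C_1$ for every $x$. Hence
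\[
I(M_1;Y_1^n)+I(X;Y_1^n|M_1)=I(X;Y_1^n)=nC_1-D(Y_1^n\|pw_1).
\]
It follows that $D(Y_1^n\|pw_1)$ and $I(X;Y_1^n|M_1)$ are both $o(n)$.

Pass $X$ through $k$ independent copies of link 1. The rows are distinct, so each letter can be estimated from its $k$ outputs with a maximal error probability that vanishes as $k\to\infty$. Applying Fano's inequality to each letter gives
\[
H(X|M_1)\le kI(X;Y_1^n|M_1)+n\epsilon_k,
\]
where $\epsilon_k\to0$ does not depend on $n$. Thus $H(X|M_1)=o(n)$, and
\[
I(X;Z^n)\le I(M_1;Z^n)+H(X|M_1)=o(n).
\]
For user 2, $R_2^{\rm o}\to C_2$ and $I(V;Y_2^n)\le nC_2$ give $I(V;Y_2^n|W_2)=o(n)$. The same argument gives $H(V|W_2)=o(n)$, and then $H(V|Y_2^n)=o(n)$ by Fano's inequality.

Finally, replace the uses of link 1, one at a time, by erasure links with non-erasure probability $\theta_1$. At each stage, measure the divergence of the output from the output law induced by an i.i.d.\ $p$ input. Let $p'$ be the posterior of the current input letter given all the other outputs. By the chain rule, the replacement changes the divergence by
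\[
\mathbb E\big[\theta_1D(p'\|p)-D(p'w_1\|pw_1)\big]\le0 .
\]
The final divergence is $\mathbb E_SD(X_S\|p)$ for $S$ of density $\theta_1$, so this is $o(n)$. Smaller densities follow by data processing.

\section{Proof of Lemma \ref{lem:comm}}\label{app:comm}

We find an approximate group of near-symmetries of $V$, take commutators inside it, and count the sequences that these commutators produce. For a subset $\mathcal H$ of a group, $\mathcal H^m$ denotes the set of products of $m$ of its elements. Two known facts are used.

\emph{Fact 1} (\cite[Lemma 4.3, Theorems 4.6 and 5.2]{tao}). There is an absolute constant $b$ with the following property. Let $\Delta\ge2$, and let $L$ be a finite nonempty subset of a group in which $g^{-1}h=g'^{-1}h'$ has at least $|L|^3/\Delta^3$ solutions. Then there are an element $g_0$ and a symmetric set $\mathcal H\ni1$ such that
\begin{equation}\label{eq:bsg}
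|L\cap g_0\mathcal H|\ge\Delta^{-b}|L|,\qquad |\mathcal H^m|\le\Delta^{bm}|L|\quad(m\ge1).
\end{equation}

\emph{Fact 2.} Let $\xi$ be a random element of a finite group $F$ whose support contains $1$ and generates $F$. Products of independent copies of $\xi$ converge to the uniform law. So for each $\eta>0$ there is a $k=k(\xi,\eta)$ such that the product of $k$ copies has no atom larger than $2^\eta/|F|$. If such products are formed independently at the coordinates in $S$, then any subset of $F^S$ of probability $\lambda$ has density at least $\lambda2^{-\eta|S|}$.

\textbf{Constants.} Put $\eta=\epsilon/4$. Let $\xi_1=[g_1,\dots,g_j]$ with independent uniform $g_s\in G$. Let $\xi_0=\pi_{x'}^{-1}\pi_x$ with independent $x,x'\sim p$. Their supports contain $1$ and generate $G_j$ and $G$, respectively. Define, in this order,
\begin{gather*}
k_1=k(\xi_1,\eta),\qquad k_0=k\big(\xi_0,\eta/(jk_1)\big),\qquad m=2^{j+3}k_0k_1,\\
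\kappa=\frac{\eta}{m(b+2)+b(m+4)+1},\qquad
J=\Big\lceil\frac{\log|G|}{\kappa}\Big\rceil,\qquad
\delta=\frac{\kappa}{6\cdot3^{J+1}} .
\end{gather*}
None of them depends on $n$.

\textbf{Step 1: typical sets.} Discard the coordinates outside $P\cup T$. The hypotheses are preserved. With $Z=\pi_X(V)$ we have $H(Z|X)=H(V)$, so $H(Z)\le H(V)+\delta n$. Put $\Phi(v)=(v_T,O_j(v_P))$.

Take $\ell$ independent copies of $(X,V)$, where $n$ is fixed and $\ell$ is large. From now on $X$, $V$, $Z$, $P$, $T_s$ and $\Phi$ refer to the concatenated copies. Put
\[
N=\ell n,\qquad \Delta=2^{\kappa N},\qquad h_0=H(V),\qquad h_1=H(V|\Phi(V)),\qquad S_s=P\cup T_s .
\]
We must show that $h_1\ge|P|\log\omega_j-\epsilon N$. The group $\Gamma=G^{P\cup T}$ acts on sequences $v$. It permutes the fibers of $\Phi$, because $G_j$ is normal.

Define
\begin{align*}
\mathcal U&=\{v:\ |h_0+\log\Pr(v)|\le\delta N,\ \ \Pr(v|\Phi(v))\ge2^{-h_1-\delta N}\},\\
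\mathcal U'&=\{z:\ \Pr(z)\ge2^{-h_0-2\delta N}\},\\
\mathcal C&=\{x:\ \Pr(x_{S_s})\le2^{2\delta N}p(x_{S_s})\ \forall s,\ \ \Pr\{V\in\mathcal U,\ \pi_xV\in\mathcal U'\}\ge1/2\}.
\end{align*}
By the law of large numbers and Markov's inequality, $\Pr\{X\in\mathcal C\}\ge1/2$ for large $\ell$. Let $\mu$ be the law of $X$ given $X\in\mathcal C$. Then
\begin{gather}
\text{the marginal of $\mu$ on each $S_s$ is pointwise at most $\Delta p^{S_s}$,}\label{eq:flat}\\
\text{each fiber of $\Phi$ contains at most $2^{h_1+\delta N}$ points of $\mathcal U$.}\label{eq:fiber}
\end{gather}
Moreover, $|\mathcal U|\le2^{h_0+\delta N}$, $|\mathcal U'|\le2^{h_0+2\delta N}$, and $|\pi_x\mathcal U\cap\mathcal U'|\ge2^{h_0-\delta N-1}$ for $x\in\mathcal C$.

Let $f(g)=|g\mathcal U\cap\mathcal U|/|\mathcal U|$, and let $\nu_0$ be the law of $\pi_{x'}^{-1}\pi_x$ for independent $x,x'\sim\mu$. By the Cauchy--Schwarz inequality,
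\[
\mathbb E_{\nu_0}f\ge\frac1{|\mathcal U|}\sum_{z\in\mathcal U'}\mu\{x:z\in\pi_x\mathcal U\}^2
\ge\frac{2^{2(h_0-\delta N-1)}}{|\mathcal U||\mathcal U'|}\ge2^{-5\delta N-2}.
\]

\textbf{Step 2: an approximate group.} Put $\lambda_i=2^{-6\cdot3^i\delta N}$. We construct laws $\nu_i$ with $\mathbb E_{\nu_i}f\ge2\lambda_i$ and sets $L_i\subseteq\Gamma$, for $i=0,\dots,J$. The law $\nu_0$ qualifies for large $\ell$.

Given $\nu_i$, the set $\{f\ge\lambda_i\}$ has mass at least $\lambda_i$. Remove its elements of mass below $\lambda_i/(2|\Gamma|)$. Split the rest into $O(N)$ classes, in each of which the masses differ by a factor of at most two. Let $L_i$ be the heaviest class, and let $\mathsf u_i$ be the uniform law on it. For large $\ell$,
\begin{equation}\label{eq:dom}
\mathsf u_i\le O(N)\lambda_i^{-1}\nu_i\le\lambda_i^{-2}\nu_i\quad\text{pointwise.}
\end{equation}
Let $\nu_{i+1}$ be the law of $g^{-1}h$ for independent $g,h\sim\mathsf u_i$. The Cauchy--Schwarz inequality, now over $\mathcal U$, gives $\mathbb E_{\nu_{i+1}}f\ge\lambda_i^2\ge2\lambda_{i+1}$. This continues the construction.

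By the choice of $\delta$, $\prod_{i=0}^J\lambda_i^{-2}\le\Delta$. Apply (\ref{eq:dom}) repeatedly to the rightmost factor $h$. For every $i\le J$, this gives
\begin{equation}\label{eq:code}
\mathsf u_i\le\Delta\cdot\mathrm{law}(w\pi_x),
\end{equation}
where $x\sim\mu$ and $w$ is a random element of $\Gamma$ independent of $x$.

Since $|L_J|\le|G|^N\le\Delta^J$, there is an $i<J$ with $|L_{i+1}|\le\Delta|L_i|$. Put $L=L_i$. By (\ref{eq:dom}), at least $|L|^2/\Delta$ pairs in $L$ have $g^{-1}h\in L_{i+1}$. By the Cauchy--Schwarz inequality, $g^{-1}h=g'^{-1}h'$ has at least $|L|^3/\Delta^3$ solutions in $L$. Let $g_0$ and $\mathcal H$ be given by Fact 1. Note that $f\ge1/\Delta$ on $L$.

\textbf{Step 3: elements trivial on one $T_s$.} By (\ref{eq:bsg}) and (\ref{eq:code}), there is a value of $w$ for which
\[
\mathcal C'=\{x:w\pi_x\in g_0\mathcal H\}
\]
has $\mu(\mathcal C')\ge\Delta^{-b-1}$. For $x,x'\in\mathcal C'$ we have $\pi_{x'}^{-1}\pi_x\in\mathcal H^2$.

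By (\ref{eq:flat}), the projection of $\mathcal C'$ on $S_s$ has $p^{S_s}$-measure at least $\Delta^{-b-2}$. So $2k_0$ independent words of law $p^{S_s}$ all lie in it with probability at least $\Delta^{-2k_0(b+2)}$. By Fact 2, the projection of $\mathcal H^{2k_0}$ on $S_s$ has density at least
\[
d_0=\Delta^{-2k_0(b+2)}\,2^{-\eta N/(jk_1)}
\]
in $G^{S_s}$.

Choose a value on $T_s$ above which this projection has density at least $d_0$ in $G^P$. Multiply the elements of $\mathcal H^{2k_0}$ having this value by the inverse of one of them. We obtain a set $E_s\subseteq\mathcal H^{4k_0}$ whose elements are trivial on $T_s$, and whose projection on $P$ has density at least $d_0$ in $G^P$.

\textbf{Step 4: elements trivial on all of $T$.} An iterated commutator is trivial as soon as one of its entries is. Hence $[e_1,\dots,e_j]$ is trivial on $T$ whenever $e_s\in E_s$ for all $s$. It is a word of length at most $2^{j+1}$ in the $e_s$ and their inverses.

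Let $E$ be the set of products of $k_1$ such commutators. Then $E\subseteq\mathcal H^m$. The elements of $E$ lie in $G_j^P\times\{1\}$, so they preserve each fiber of $\Phi$. Apply Fact 2 to $jk_1$ independent uniform elements of $G^P$. The density of $E$ in $G_j^P\times\{1\}$ is at least
\[
d_0^{jk_1}2^{-\eta N}\ge d_1:=\Delta^{-m(b+2)}2^{-2\eta N}.
\]
For any sequence $u$, the map $g\mapsto gu$ sends this group onto an orbit of size $\omega_j^{|P|}$, with fibers of equal size. Therefore
\begin{equation}\label{eq:orbit}
|Eu|\ge d_1\,\omega_j^{|P|}\quad\text{for every }u .
\end{equation}

\textbf{Step 5: counting inside $\mathcal U$.} Since $f\ge1/\Delta$ on $L$, averaging over $\mathcal U$ gives a $v\in\mathcal U$ for which
\[
L'=\{g\in L\cap g_0\mathcal H:\ gv\in\mathcal U\}
\]
has $|L'|\ge\Delta^{-b-1}|L|$. Let $\sigma$ be the number of elements of $\mathcal H^2$ that fix $v$. If $g,g'\in L'$ and $gv=g'v$, then $g^{-1}g'$ is one of these elements. So $|L'v|\ge|L'|/\sigma$. On the other hand, each point of $\mathcal H^{m+1}v$ is the image of $v$ under at least $\sigma$ elements of $\mathcal H^{m+3}$. With (\ref{eq:bsg}), this gives
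\begin{equation}\label{eq:upper}
|\mathcal H^{m+1}v|\le\frac{\Delta^{b(m+3)}|L|}{\sigma}\le\Delta^{b(m+4)+1}|L'v| .
\end{equation}

Let $\tau$ be the number of fibers of $\Phi$ that meet $\mathcal Hv$. The set $g_0\mathcal Hv$ also meets $\tau$ fibers, and $L'v\subseteq\mathcal U\cap g_0\mathcal Hv$. So (\ref{eq:fiber}) gives
\[
|L'v|\le\tau\,2^{h_1+\delta N}.
\]
Now pick one $u\in\mathcal Hv$ in each of the $\tau$ fibers. The sets $Eu$ are disjoint subsets of $\mathcal H^{m+1}v$. So (\ref{eq:orbit}) gives
\[
|\mathcal H^{m+1}v|\ge\tau\,d_1\,\omega_j^{|P|}.
\]
Substitute both bounds into (\ref{eq:upper}) and cancel $\tau$:
\[
h_1\ge|P|\log\omega_j-(\delta+2\eta)N-\big(m(b+2)+b(m+4)+1\big)\kappa N\ge|P|\log\omega_j-\epsilon N .
\]
Dividing by $\ell$ proves Lemma \ref{lem:comm}.

\begin{thebibliography}{99}
\bibitem{shannon} C.~E. Shannon, ``Communication theory of secrecy systems,'' \emph{Bell Syst. Tech. J.}, vol.~28, 1949.
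\bibitem{wyner} A.~D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol.~54, 1975.
\bibitem{ck} I.~Csisz\'ar and J.~K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, 1978.
\bibitem{ty} E.~Tekin and A.~Yener, ``The general Gaussian multiple-access and two-way wiretap channels: Achievable rates and cooperative jamming,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.
\bibitem{xcp} H.~Xu, G.~Caire, and C.~Pan, ``An achievable region for the multiple access wiretap channels with confidential and open messages,'' arXiv:2001.03722.
\bibitem{xwc} H.~Xu, K.-K. Wong, and G.~Caire, ``MAC wiretap channels with confidential and open messages: Improved achievable region and low-complexity precoder design,'' arXiv:2209.05403.
\bibitem{frey} M.~Frey, I.~Bjelakovi\'c, and S.~Sta\'nczak, ``The MAC resolvability region, semantic security and its operational implications,'' arXiv:1710.02342.
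\bibitem{km} J.~K\"orner and K.~Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, 1979.
\bibitem{ng} B.~Nazer and M.~Gastpar, ``The case for structured random codes in network capacity theorems,'' arXiv:0802.0342.
\bibitem{hy} X.~He and A.~Yener, ``Providing secrecy with structured codes: Two-user Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{pp} A.~Padakandla and S.~S. Pradhan, ``Coset codes for communicating over non-additive channels,'' arXiv:1502.04367.
\bibitem{hsp} M.~Heidari, F.~Shirani, and S.~S. Pradhan, ``On the necessity of structured codes for communications over MAC with feedback,'' arXiv:1702.05544.
\bibitem{zamir} R.~Zamir, ``Anti-structure problems,'' arXiv:1109.0414.
\bibitem{forney} G.~D. Forney, Jr., ``On the Hamming distance properties of group codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~38, 1992.
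\bibitem{sp} A.~G. Sahebi and S.~S. Pradhan, ``Asymptotically good codes over non-Abelian groups,'' arXiv:1202.0863.
\bibitem{sv} S.~Shamai and S.~Verd\'u, ``The empirical distribution of good codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, 1997.
\bibitem{nair} C.~Nair, ``Capacity regions of two new classes of two-receiver broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
\bibitem{tao} T.~Tao, ``Product set estimates for non-commutative groups,'' \emph{Combinatorica}, vol.~28, 2008. Numbering follows arXiv:math/0601431.
\bibitem{tv} T.~Tao and V.~Vu, \emph{Additive Combinatorics}. Cambridge Univ. Press, 2006.
\bibitem{murphy} B.~Murphy, ``Group action combinatorics,'' arXiv:1907.13569.
\bibitem{ribet} K.~A. Ribet, ``On $\ell$-adic representations attached to modular forms,'' \emph{Invent. Math.}, vol.~28, 1975.
\bibitem{bkm} A.~Bhangale, S.~Khot, and D.~Minzer, ``On approximability of satisfiable $k$-CSPs: I,'' in \emph{Proc. STOC}, 2022.
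\bibitem{cc} H.~Chen and R.~Cramer, ``Algebraic geometric secret sharing schemes and secure multi-party computations over small fields,'' in \emph{Proc. CRYPTO}, 2006.
\bibitem{vlw} J.~H. van Lint and R.~M. Wilson, \emph{A Course in Combinatorics}, 2nd~ed. Cambridge Univ. Press, 2001.
\bibitem{robinson} D.~J.~S. Robinson, \emph{A Course in the Theory of Groups}, 2nd~ed. Springer, 1996.
\bibitem{egk} A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge Univ. Press, 2011.
\bibitem{gs} A.~Garcia and H.~Stichtenoth, ``A tower of Artin--Schreier extensions of function fields attaining the Drinfeld--Vl\u{a}du\c{t} bound,'' \emph{Invent. Math.}, vol.~121, 1995.
\end{thebibliography}

\end{document}
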